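# A COUNTEREXAMPLE AND A SHORT CONVERGENCE PROOF FOR A CORRECTED AFFINE SCALING BACKTRACKING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu (2004) stated a global convergence theorem for an affine scaling trust region method with nonmonotone backtracking. Its hypotheses are boundedness and rank conditions, and strict complementarity at limit points. We show that, unless the last hypothesis is taken to presuppose stationarity, the theorem is false, even for a linear programme in two variables. We then rescale the two trust regions and simplify the descent test and the penalty update. For this modified algorithm we give a short proof of the original conclusion under the original hypotheses, with strict complementarity expressed through the method's own multiplier estimates. No local rate of convergence is claimed.

## 1. Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0, \tag{1.1}$$

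where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$, are twice continuously differentiable. Zhu [13] proposed an interior method for (1.1) whose direction is the sum of a horizontal and a vertical trust region step. It uses the scaling of Coleman and Li [2], Fletcher's penalty function as treated by Powell and Yuan [10, 11], backtracking along trust region steps as in Nocedal and Yuan [9], and the nonmonotone rule of Grippo, Lampariello and Lucidi [7]. The main result, [13, Theorem 3.10], asserts that

$$\liminf_{k\to\infty}\big(\|P_k\bar g_k\|+\|c_k\|\big)=0, \tag{1.2}$$

where $P_k\bar g_k$ is the scaled projected gradient.

This assertion cannot be proved for the published algorithm. Proposition 4.1 gives two runs which satisfy its hypotheses and violate (1.2). In one, the bounds hold the iterates away from the feasible set, a kind of failure that Wächter and Biegler [12] discovered for other interior methods. In the other, the trial direction points uphill at an interior point. If the hypotheses are instead read as saying that limit points are already stationary, then (1.2) is immediate (Remark 3). We know of no earlier correction or other proof of the theorem.

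We therefore prove (1.2) for a modified algorithm. Its subproblems still have only ellipsoidal trust regions, and its multipliers and merit function are those of [13]. The proof bounds both first-order decreases below by multiples of the radius. One completion of a square then replaces the case distinctions of [13, Section 3], and one upper limit deals with nonmonotonicity. The only optimisation result quoted is the optimality condition for a quadratic on a ball.

Several ingredients are borrowed. The new trust regions are modelled on Dikin's ellipsoid [5]. Composite steps with scaled trust regions appear in Byrd, Gilbert and Nocedal [1] and in Dennis, Heinkenschloss and Vicente [4]. Orthogonality of the vertical step to the Lagrangian gradient is a feature of the equality constrained setting of [11]. Bounding the penalty parameter under the supposition that convergence fails follows Dennis, El-Alem and Maciel [3]. Related weighted multipliers for Fletcher's function are studied by Estrin et al. [6].

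Section 2 describes the two algorithms, Section 3 proves convergence of the modified one, and Section 4 gives the counterexamples.

## 2. Algorithm

Write $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$. Norms are Euclidean, and a subscript $k$ indicates evaluation at $x_k$. In [13], the multiplier $\lambda$ and the diagonal scaling matrix $D$ are defined in terms of each other. With $V=D^{-2}$, the defining relations are

$$r=g-A\lambda,\qquad V_{ii}=\begin{cases}x_i,& r_i\ge0,\\ 1,& r_i<0,\end{cases}\qquad A^TVr=0. \tag{2.1}$$

The vector $P\bar g$ in (1.2) is the projection of $V^{1/2}g$ onto the null space of $A^TV^{1/2}$, namely $V^{1/2}r$. We put

$$\chi=\|P\bar g\|=(r^TVr)^{1/2}.$$

Call $x\ge0$ *regular* if the rows of $A(x)$ with $x_i>0$ have rank $m$. The regular points form a relatively open subset of the nonnegative orthant. We first check that (2.1) determines $\lambda$.

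**LEMMA 2.1.** *At a regular point, (2.1) has a unique solution $\lambda(x)$. It minimises*

$$Q(x,\lambda)=\sum_i\big(x_i\max\{r_i,0\}^2+\min\{r_i,0\}^2\big),\qquad r=g(x)-A(x)\lambda,$$

*and the minimum is $\chi(x)^2$. The function $\lambda(x)$ is Lipschitz on every compact set of regular points.*

PROOF. We have $(Vr)_i=x_i\max\{r_i,0\}+\min\{r_i,0\}$. Hence $G(x,\lambda)=-A^TVr=\frac12\nabla_\lambda Q$ is Lipschitz on bounded sets. As a function of $r_i$, the quantity $(Vr)_i$ has slope at least $\min\{x_i,1\}$. On a compact set of regular points there is therefore $\sigma>0$ with

$$(\lambda-\lambda')^T\big(G(x,\lambda)-G(x,\lambda')\big)\ge\sum_i\min\{x_i,1\}\big(A(\lambda-\lambda')\big)_i^2\ge\sigma\|\lambda-\lambda'\|^2. \tag{2.2}$$

So $Q(x,\cdot)$ is strongly convex, and its minimiser is the only zero of $G(x,\cdot)$. The minimum is $\chi^2$ because $Q=r^TVr$. Finally, (2.2) gives $\sigma\|\lambda(x)\|\le\|G(x,0)\|$, so $\lambda$ is bounded, and

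$$\sigma\|\lambda(y)-\lambda(x)\|\le\|G(y,\lambda(x))\|=\|G(y,\lambda(x))-G(x,\lambda(x))\|=O(\|y-x\|).\qquad\square$$

The merit function and its approximate slope along a direction $d_k$ are, as in [13],

$$F(x,\rho)=f(x)-\lambda(x)^Tc(x)+\rho\|c(x)\|^2,$$

$$\phi_k'(t)=r_k^Td_k-\frac1t\big[\lambda(x_k+td_k)-\lambda_k\big]^Tc_k+2\rho_kc_k^TA_k^Td_k. \tag{2.3}$$

The original algorithm takes $d_k=d_k^h+d_k^v$, where the two parts solve

$$\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A_k^Td=0,\quad\|V_k^{-1/2}d\|\le\Delta_k, \tag{2.4}$$

$$\min\ \|c_k+A_k^Td\|\quad\text{s.t.}\quad d\in\operatorname{range}(A_k),\quad\|d\|\le\Delta_k. \tag{2.5}$$

Its Step (7) compares $\phi_k'$ and a predicted change in $F$ with negative thresholds. If either is too large, then $x_{k+1}=x_k$ and the radius is reduced. Otherwise backtracking gives $x_{k+1}=x_k+\alpha_kd_k>0$ with $0<\alpha_k\le1$.

We replace the two subproblems by

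$$\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A_k^Td=0,\quad\|V_k^{-1}d\|\le\Delta_k, \tag{2.6}$$

$$\min\ \|c_k+A_k^Td\|\quad\text{s.t.}\quad d\in\operatorname{range}(V_kA_k),\quad\|V_k^{-1}d\|\le\Delta_k. \tag{2.7}$$

For their solutions $d_k^h$ and $d_k^v$, and for $d_k=d_k^h+d_k^v$, define

$$p_k=-g_k^Td_k^h,\qquad q_k=-c_k^TA_k^Td_k^v,\qquad R_k=\max_{0\le j\le\min\{k,M\}}F(x_{k-j},\rho_{k-j}),$$

$$\operatorname{Pred}_k(t)=t\phi_k'(t)+t^2\Big(\tfrac12(d_k^h)^TB_kd_k^h+\rho_k\|A_k^Td_k\|^2\Big). \tag{2.8}$$

This is the prediction in Step (10) of [13], with its gradient term taken along the horizontal step as in [13, (2.16)].

**Modified algorithm.**

*Initialisation step.* Fix $\beta,\gamma,\eta,\omega\in(0,1)$, $\kappa>0$ and an integer $M\ge0$. Take a regular point $x_0>0$, a penalty $\rho_0>0$ and radii $0<\Delta_0\le\Delta_{\max}$.

*Main step.* For $k=0,1,\dots$:

1. Stop if $\chi_k+\|c_k\|=0$.
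2. Choose a symmetric $B_k$ and compute $d_k$ from (2.6) and (2.7).
3. Try $t=1,\omega,\omega^2,\dots$ in turn, skipping any $t$ for which $x_k+td_k$ is not both positive and regular. If the descent test
$$\phi_k'(t)\le-\tfrac12(p_k+q_k) \tag{2.9}$$
fails, go to Step 4. If it holds and
$$F(x_k+td_k,\rho_k)\le R_k+\beta t\phi_k'(t), \tag{2.10}$$
put $t_k=t$ and go to Step 5. Otherwise try the next $t$.
4. *(Null step.)* Put $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma\Delta_k$. Put $\rho_{k+1}=\rho_k+\kappa$ if $\rho_k\Delta_k\le1$, and $\rho_{k+1}=\rho_k$ otherwise. Begin the next iteration.
5. *(Accepted step.)* Put $x_{k+1}=x_k+t_kd_k$ and $\rho_{k+1}=\rho_k$. Choose $\Delta_{k+1}\in[\gamma\Delta_k,\Delta_{\max}]$, with $\Delta_{k+1}\ge\Delta_k$ whenever
$$F(x_{k+1},\rho_k)\le R_k+\eta\operatorname{Pred}_k(t_k). \tag{2.11}$$

REMARK 1. Apart from the subproblems, there are three changes from [13]. The test (2.9) replaces the two tests of Step (7). The penalty update replaces [13, (2.13)–(2.14)], in which $\rho_k$ and $t_k$ depend on each other. Trial points on the boundary are skipped, rather than accepted and then pulled back. Step 5 includes the usual three-case radius update used in [13].

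## 3. Convergence analysis

The hypotheses of [13, Theorem 3.10] are as follows.

**ASSUMPTION H1.** The points $x_k$ and $x_k+d_k$ lie in a compact set on which $A$ has rank $m$, and $\{B_k\}$ is bounded.

**ASSUMPTION H2.** The sequence $\{V_k^{1/2}B_kV_k^{1/2}\}$ is bounded.

**ASSUMPTION H3** (strict complementarity). Every limit point $x_*$ of $\{x_k\}$ is regular, and $r_i(x_*)>0$ whenever $x_{*,i}=0$.

Assumption H3 makes explicit something left implicit in [13]. Strict complementarity is applied there at limit points not known to be stationary, so we take the multipliers from the formula $\lambda=(A^TVA)^{-1}A^TVg$ of [13, (2.4)]. Under the sign condition, $V_{ii}=0$ exactly when $x_{*,i}=0$. Regularity then says just that the inverse in this formula exists.

Let the modified algorithm generate an infinite sequence satisfying H1–H3. The closure of $\{x_k\}$ is a compact set of regular points. It therefore has a compact neighbourhood $N$, relative to the orthant, consisting of regular points. By Lemma 2.1, $\lambda$ is Lipschitz on $N$. The sequences $r_k$, $V_k$ and, by H2, $V_kB_kV_k$ are bounded. So is $(A_k^TV_kA_k)^{-1}$, by (2.2) and $V_{ii}\ge\min\{x_i,1\}$. Constants in $O(\cdot)$ below do not depend on $k$, $t$ or $\rho_k$.

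**LEMMA 3.1.** *Under H1–H3 there is $a>0$ such that, for all $k$,*

$$p_k\ge a\Delta_k\chi_k^4,\qquad q_k\ge a\Delta_k\|c_k\|^2.$$

PROOF. We omit the index $k$. The first estimate adapts one in [9]. If $m=n$, then $p=\chi=0$. Otherwise let the columns of $Z$ be an orthonormal basis of the null space of $A^TV$, and put $\hat g=Z^TVg$ and $\hat B=Z^TVBVZ$. Then $d^h=VZz$, where $z$ minimises $\hat g^Tz+\frac12z^T\hat Bz$ on $\|z\|\le\Delta$. By the optimality condition for this problem [8], there is $\nu\ge0$ such that

$$H=\hat B+\nu I\succeq0,\qquad Hz=-\hat g,\qquad \nu\|z\|=\nu\Delta.$$

Thus $\nu\Delta\le\|\hat g\|+\|\hat B\|\Delta$, so $\Delta\|H\|=O(1)$. Since $p=z^THz$,

$$\Delta\|\hat g\|^2=\Delta\|Hz\|^2\le\Delta\|H\|\,p=O(p).$$

As $A^TVr=0$, we have $r=ZZ^Tr$ and $\chi^2=r^TVg=(Z^Tr)^T\hat g=O(\|\hat g\|)$. Hence $\Delta\chi^4=O(p)$.

Next let $e=-VA(A^TVA)^{-1}c$, so that $A^Te=-c$ and $V^{-1}e$ is bounded. For a small fixed $a\le1/\Delta_{\max}$, the vector $a\Delta e$ is feasible in (2.7). Therefore $\|c+A^Td^v\|\le(1-a\Delta)\|c\|$, and

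$$q=\|c\|^2-c^T(c+A^Td^v)\ge a\Delta\|c\|^2.\qquad\square$$

**LEMMA 3.2.** *Under H1–H3 there are $\tau_0,C>0$ such that, whenever $0<t\Delta_k\le\tau_0$, the point $x_k+td_k$ is positive and regular,*

$$\phi_k'(t)\le-p_k-2\rho_kq_k+C\Delta_k\|c_k\|, \tag{3.1}$$

*and both $F(x_k+td_k,\rho_k)-F(x_k,\rho_k)$ and $\operatorname{Pred}_k(t)$ differ from $t\phi_k'(t)$ by at most $C(1+\rho_k)t^2\Delta_k^2$.*

PROOF. The ratios $(V_k)_{ii}/x_{k,i}$ are bounded. Otherwise, for some $i$, a convergent subsequence would have $r_{k,i}<0$ and $x_{k,i}\to0$, and its limit would violate H3. Hence

$$|d_{k,i}^h|+|d_{k,i}^v|\le2\Delta_k(V_k)_{ii}=O(\Delta_kx_{k,i}).$$

For small $\tau_0$, the point $y=x_k+td_k$ is therefore positive and lies in $N$, and $\|\lambda(y)-\lambda_k\|=O(t\Delta_k)$.

Since $d_k^v\in\operatorname{range}(V_kA_k)$, (2.1) gives $r_k^Td_k^v=0$. Since $A_k^Td_k^h=0$, it follows that $r_k^Td_k=-p_k$ and $c_k^TA_k^Td_k=-q_k$. Substitution in (2.3) proves (3.1).

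Now write

$$F(y,\rho_k)=\big[f(y)-\lambda_k^Tc(y)+\rho_k\|c(y)\|^2\big]-[\lambda(y)-\lambda_k]^Tc(y).$$

Expand the first bracket to first order about $x_k$, and replace $c(y)$ by $c_k$ in the last term. The result is $F(x_k,\rho_k)+t\phi_k'(t)$, with error $O((1+\rho_k)t^2\Delta_k^2)$. The bound for $\operatorname{Pred}_k$ follows from (2.8), because $|(d_k^h)^TB_kd_k^h|\le\|V_kB_kV_k\|\Delta_k^2$. $\square$

At a single positive regular iterate, these estimates hold without H1–H3, with constants depending on the iteration. They show that $p_k+q_k>0$ and that (2.9) implies (2.10) for small $t$. So Step 3 always terminates.

**THEOREM 3.3.** *If the modified algorithm generates an infinite sequence satisfying H1–H3, then*

$$\liminf_{k\to\infty}\big(\|P_k\bar g_k\|+\|c_k\|\big)=0.$$

PROOF. Suppose not. The positive numbers $\chi_k+\|c_k\|$ are then bounded away from zero, and Lemma 3.1 gives $\delta>0$ with

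$$p_k+q_k\ge2\delta\Delta_k\quad\text{for all }k.$$

*The penalty is eventually constant.* Suppose that $\rho_k\ge\max\{1,1/\tau_0,C^2/(4a\delta)\}$ and $\rho_k\Delta_k\le1$. Then (3.1) applies to every $t\in(0,1]$, and

$$\phi_k'(t)+\tfrac12(p_k+q_k)\le\Delta_k\big(-\delta-a\rho_k\|c_k\|^2+C\|c_k\|\big)\le\Delta_k\Big(-\delta+\frac{C^2}{4a\rho_k}\Big)\le0.$$

So (2.9) holds, and a penalty this large is never increased. Each increase has size $\kappa$, so $\rho_k=\rho$ for all $k\ge k_0$, say. From now on let $k\ge k_0$. A null step then requires $\Delta_k>1/\rho$.

*Accepted steps give a fixed decrease.* Choose $0<\tau\le\min\{\tau_0,1/\rho\}$ with

$$2C(1+\rho)\tau\le\delta\min\{1-\beta,1-\eta\}.$$

If $t$ satisfies (2.9), then $t\phi_k'(t)\le-\delta t\Delta_k$. If also $t\Delta_k\le\tau$, Lemma 3.2 and $R_k\ge F(x_k,\rho)$ give

$$F(x_k+td_k,\rho)-R_k\le\min\{\beta t\phi_k'(t),\ \eta\operatorname{Pred}_k(t)\}. \tag{3.2}$$

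When $\Delta_k\le\tau$, no null step is possible, so (3.2) yields $t_k=1$ and $\Delta_{k+1}\ge\Delta_k$. Hence $\Delta_k\ge\Delta_-=\min\{\Delta_{k_0},\gamma\tau\}$. Null steps multiply the radius by $\gamma$, so infinitely many steps are accepted.

If an accepted step has $t_k<1$, then $t_k/\omega$ was either skipped, or satisfied (2.9) but not (2.10). By Lemma 3.2 and (3.2), either event forces $t_k\Delta_k>\omega\tau$. Every accepted step therefore satisfies

$$F(x_{k+1},\rho)\le R_k-\zeta,\qquad\zeta=\beta\delta\min\{\Delta_-,\omega\tau\}>0. \tag{3.3}$$

*Contradiction.* The number $L=\limsup F(x_k,\rho)$ is finite. It equals $\limsup R_k$, since $R_k$ is the maximum of the last $M+1$ merit values. For large $j$ we have $x_j=x_{k+1}$, where $k$ is the last accepted iteration before $j$, and $k\to\infty$ as $j\to\infty$. So (3.3) gives $L\le L-\zeta$, which is impossible. $\square$

REMARK 2. By continuity, some limit point has $c(x_*)=0$ and $Q(x_*,\lambda(x_*))=0$, and so is a Karush–Kuhn–Tucker point. Of H1, the proof used only the boundedness of $\{x_k\}$.

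## 4. Failure of the original algorithm

Write $x=(u,v)$ and consider

$$\min u\quad\text{s.t.}\quad u+v-1=0,\quad u,v\ge0. \tag{4.1}$$

The feasible set is bounded and contains positive points, as [13] requires. For $x>0$, the equation $A^TVr=0$ gives $\lambda=V_{11}/(V_{11}+V_{22})\in(0,1)$. Hence

$$V=\operatorname{diag}(u,1),\qquad\lambda=\frac{u}{1+u},\qquad r=\frac{(1,-u)}{1+u}. \tag{4.2}$$

In [13], $B_k$ may be an approximation or the exact model matrix, which here is $\operatorname{diag}(r_{k,1}/u_k,0)$. We give an example for each choice.

**PROPOSITION 4.1.** *Apply the algorithm of [13] to (4.1), with stopping tolerance zero. In each case below, H1–H3 hold and (1.2) fails.*

(a) *If $x_0=(1,4)$ and $B_k=I$, then $c_k\ge2$ for all $k$, whatever the other parameters.*

(b) *Let $B_k$ be exact, $x_0=(\frac18,\frac78-\varepsilon)$ and $\Delta_0=\varepsilon/2$, with the other parameters fixed. If $\varepsilon>0$ is small enough, then $x_k=x_0$ and $\chi_k=\frac13$ for all $k$.*

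PROOF. The horizontal step is $d_k^h=s_k(-1,1)$. Here $s_k\ge0$, because $s_k$ minimises $-s$ plus an even function of $s$ on a symmetric interval.

(a) While $c_k>0$, (2.5) gives $d_k^v=-y_k(1,1)$ with $y_k\ge0$. Along $d_k$, therefore, $u$ and $u+v$ do not increase and $v-u$ does not decrease. The iterates are positive, so induction gives

$$0<u_k\le1,\qquad u_k+v_k\le5,\qquad v_k-u_k\ge3,\qquad c_k\ge2.$$

Since $V_k\preceq I$, we have $\|d_k\|\le2\Delta_{\max}$, and H1 and H2 hold. Every limit point has $v\ge3$ and $r_1=1/(1+u)>0$, so H3 holds.

(b) Suppose that $x_k=x_0$ and $\Delta_k\le\varepsilon/2$. Then

$$c_k=-\varepsilon,\qquad r_k=(\tfrac89,-\tfrac19),\qquad d_k^v=\frac{\Delta_k}{\sqrt2}(1,1),\qquad s_k\le\frac{\Delta_k}3.$$

It follows that

$$r_k^Td_k\ge\Big(\frac7{9\sqrt2}-\frac13\Big)\Delta_k>\frac{\Delta_k}6.$$

Both $u$ and $\lambda$ increase along $d_k$, so the middle term of (2.3) is nonnegative. For $\rho_k\ge0$ we obtain

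$$\phi_k'(t)\ge\big(\tfrac16-3\rho_k\varepsilon\big)\Delta_k\qquad(0<t\le1).$$

The rule [13, (2.14)] raises the penalty only when it is below a positive threshold $\nu_k$, and then to a value in $[\nu_k,\nu_k+\kappa]$. By [13, (2.13)], $\nu_k$ is a continuous function of

$$\|A_k(A_k^TA_k)^{-1}\|=1/\sqrt2,\qquad\|V_k^{1/2}B_kV_k^{1/2}\|=8/9,$$

the norm of the Lagrangian Hessian, which is zero, and difference quotients of $\lambda$, which lie in $[0,1]$. Thus $\rho_k$ is positive and has an upper bound independent of $k$ and $\varepsilon$.

For small $\varepsilon$, then, $\phi_k'(t)>0$ for all $t\in(0,1]$. Step (7) sets $x_{k+1}=x_k$ and reduces the radius, and by induction the sequence is constant. H1 and H2 are immediate, and H3 holds because no bound is active at $x_0$. $\square$

These examples locate two errors in [13]. The claim [13, (3.18)] about the step length to the boundary overlooks the obstruction in (a). The proof of [13, Lemma 3.4] discards the term $r_k^Td_k^v$, which causes the ascent in (b).

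REMARK 3. One might read strict complementarity at a limit point $x_*$ as including the statement that $x_*$ is a Karush–Kuhn–Tucker point, with multiplier $\lambda_*$. Then (1.2) holds for any bounded sequence of positive regular points. Indeed, along a subsequence tending to $x_*$, we have $c_k\to0$, and Lemma 2.1 gives

$$\chi_k^2\le Q(x_k,\lambda_*)\to Q(x_*,\lambda_*)=0.$$

On this reading the theorem is true but says nothing about the algorithm.

REMARK 4. Neither of our two changes to the subproblems suffices alone, whatever the line search and penalty rules. The proof of (a) applies verbatim to the pair (2.6), (2.5).

For the pair (2.4), (2.7), use the data of (a) with $\Delta_{\max}\le\frac12$. While $c_k>0$ and $u_k\le1$, we have $d_k^v=-y_k(u_k,1)$ with $0\le y_k\le\Delta_k/\sqrt2$, and

$$s_k=\Delta_k\sqrt{u_k/(1+u_k)}\ge y_k\sqrt{u_k}.$$

A step $\alpha d_k$ that preserves positivity lowers $2\sqrt u$ by at least $\alpha s_k/\sqrt{u_k}\ge\alpha y_k$, and lowers $v$ by at most $\alpha y_k$. So $v-2\sqrt u$ never falls below its initial value $2$, and $c_k\ge1$ for all $k$. Assumptions H1–H3 hold as in (a).

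## Conclusions

Under H1–H3, the algorithm of [13] need not approach a stationary point, whereas the modified algorithm does so along a subsequence. The new subproblems supply the two facts that the proof needs: each component of the step is $O(\Delta_kx_{k,i})$, and the vertical step is orthogonal to $g_k-A_k\lambda_k$. We have not examined the local rate of the modified method.

## References

[1] R. H. Byrd, J. C. Gilbert and J. Nocedal, "A trust region method based on interior point techniques for nonlinear programming", *Math. Program.* **89** (2000) 149–185.

[2] T. F. Coleman and Y. Li, "An interior trust region approach for nonlinear minimization subject to bounds", *SIAM J. Optim.* **6** (1996) 418–445.

[3] J. E. Dennis, M. El-Alem and M. C. Maciel, "A global convergence theory for general trust-region-based algorithms for equality constrained optimization", *SIAM J. Optim.* **7** (1997) 177–207.

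[4] J. E. Dennis, M. Heinkenschloss and L. N. Vicente, "Trust-region interior-point SQP algorithms for a class of nonlinear programming problems", *SIAM J. Control Optim.* **36** (1998) 1750–1794.

[5] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming", *Soviet Math. Dokl.* **8** (1967) 674–675.

[6] R. Estrin, M. P. Friedlander, D. Orban and M. A. Saunders, "Implementing a smooth exact penalty function for general constrained nonlinear optimization", arXiv:1912.02093 (2019).

[7] L. Grippo, F. Lampariello and S. Lucidi, "A nonmonotone line search technique for Newton's method", *SIAM J. Numer. Anal.* **23** (1986) 707–716.

[8] J. J. Moré and D. C. Sorensen, "Computing a trust region step", *SIAM J. Sci. Statist. Comput.* **4** (1983) 553–572.

[9] J. Nocedal and Y. Yuan, "Combining trust region and line search techniques", in *Advances in Nonlinear Programming* (ed. Y. Yuan), (Kluwer, Dordrecht, 1998) 153–175.

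[10] M. J. D. Powell and Y. Yuan, "A recursive quadratic programming algorithm that uses differentiable exact penalty functions", *Math. Program.* **35** (1986) 265–278.

[11] M. J. D. Powell and Y. Yuan, "A trust region algorithm for equality constrained optimization", *Math. Program.* **49** (1991) 189–211.

[12] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming", *Math. Program.* **88** (2000) 565–574.

[13] D. Zhu, "An affine scaling interior point backtracking algorithm for nonlinear constrained optimisation", *ANZIAM J.* **46** (2004) 45–66.
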